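\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cn}[1]{\lVert#1\rVert_{\circ}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\TCMF}{\texttt{TCMF}}
\newcommand{\JIMF}{\texttt{JIMF}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\exc}{exc}

\title{How Much Corruption Can Triple Component\\ Matrix Factorization Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

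\begin{abstract}
Triple component matrix factorization (\TCMF) separates $N$ matrices into shared low-rank, unique low-rank, and sparse parts by alternating hard thresholding with joint least squares. Shi, Fattahi, and Al Kontar proved that it tolerates a corruption fraction of order $\theta/(\kappa^{20}\mu^4r^2)$, where $\theta$ is the misalignment, $\kappa$ the condition number, $\mu$ the incoherence, and $r$ the rank. How far can this be improved? We prove that \TCMF{} converges linearly up to a fraction of order $\sqrt\theta/(\kappa^2\mu^2r^{3/2})$, and that none of these four exponents can be improved. The main ingredient is an example, with corruption fraction $O(\sqrt\theta/(\kappa\mu^2r^{3/2}))$, on which \TCMF{} permanently erases a component of an uncorrupted source. It does so even if every subproblem is solved to global optimality and the threshold decreases arbitrarily slowly. Robust PCA, run on each source separately, solves the same example. When $\kappa$ is a large constant and $\theta$ is polynomially small in $r$, our bounds match up to constants, and they show that fitting the sources jointly reduces the tolerance by a factor of order $\sqrt{r/\theta}$.
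\end{abstract}

\section{Introduction}

Data from related sources often contain both features that all sources share and features that belong to one source. A standard way to separate the two is a joint least-squares factorization \citep{jive,perpca}. Since least squares is sensitive to outliers, \citet{tcmf} alternate it with hard thresholding. They prove that the resulting algorithm, \TCMF, recovers the shared, unique, and sparse components.

Their guarantee asks for much sparser noise than robust PCA needs for a single matrix. For well-conditioned data, the corrupted fraction of each row and column must be $O(\theta/(\mu^4r^2))$, whereas $O(1/(\mu^2r))$ suffices for one matrix \citep{hsu,altproj}. Here $\theta$ measures how far the unique subspaces are from having a common direction. \citet{tcmf} interpret their condition as a trade-off between alignment and sparsity, and they propose lower bounds in $\mu$, $\theta$, and the sparsity as future work. The gap could come from the problem, from the algorithm, or from the analysis.

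\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering Question: What is the largest corruption fraction at which \TCMF{} still recovers the three components?}}
\end{center}

We find that part of the gap comes from the analysis, and that a factor $\sqrt{r/\theta}$ comes from the algorithm. Joint least squares can collect many small perturbations in some sources and turn them into one large residual in a clean source. Hard thresholding then treats that residual as noise.

\section{Problem Statement}

We observe matrices $M_1,\dots,M_N\in\mathbb R^{n_1\times n_2}$ of the form
\begin{equation}\label{eq:model}
M_i=L_i+S_i,\qquad L_i=L_{i,g}+L_{i,l}.
\end{equation}
The global components $L_{i,g}$ have a common $r_1$-dimensional column space, with projector $P_g$. The local component $L_{i,l}$ has an $r_2$-dimensional column space, with projector $P_{i,l}$, and $P_gP_{i,l}=0$. The matrices $S_i$ are sparse. We write $r=r_1+r_2$ and $P_i=P_g+P_{i,l}$. Each $L_i$ has rank $r$, and we scale the data so that the nonzero singular values of every $L_i$ lie in $[1,\kappa]$.

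Throughout, $\norm\cdot$, $\norm\cdot_F$, and $\norm\cdot_\infty$ denote the operator, Frobenius, and largest-entry norms, and $\sigma_j$ denotes the $j$-th largest singular value. All projectors are orthogonal. For $U$ with orthonormal columns, $U^\perp=I-UU^T$.

\subsection{Challenges}

\underline{\textit{Challenge 1: The example must defeat the whole trajectory.}} One bad step proves little, because later steps may repair it. We need an error that persists for every threshold schedule and every choice of global minimizers of a nonconvex subproblem.

\smallskip\noindent
\underline{\textit{Challenge 2: The rank factor must be realized.}} An extra factor $\sqrt r$ usually enters a proof when an operator norm is bounded by a Frobenius norm. For the truncated SVD, Wedin's theorem removes it. To show that it is real here, we need an instance in which order $r$ orthogonal perturbations all tilt the shared subspace in a single direction.

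\subsection{Summary of Contributions}

\textbf{A failure example.} We construct instances with corruption fraction $O(\sqrt\theta/(\kappa\mu^2r^{3/2}))$ on which \TCMF{} never approaches the truth (Theorem~\ref{thm:lower}).

\smallskip\noindent
\textbf{A guarantee with optimal exponents.} We prove linear convergence up to a fraction of order $\sqrt\theta/(\kappa^2\mu^2r\sqrt{r_1})$ (Theorem~\ref{thm:upper}). For $r_1=r_2$, each exponent is optimal (Corollary~\ref{cor:main}).

\smallskip\noindent
\textbf{The sensitivity of joint least squares.} Perturbations of operator norm $\eta$ move the least-squares shared subspace by $O(\eta\sqrt{r_1/\theta})$ in operator norm, and this order is attained. The two-stage spectral method AJIVE moves by only $O(\eta/\sqrt\theta)$ (Remark~\ref{rem:ajive}).

\smallskip
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:cond} and~\ref{sec:alg} give the conditions and the algorithm. Section~\ref{sec:conv} states the results and outlines the example. The full proofs are in the Appendix.

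\section{Related Work}\label{sec:related}

\textbf{Robust PCA.} For one incoherent matrix and an arbitrary corruption pattern, convex programming \citep{chandra,hsu} and alternating projections \citep{altproj} give exact recovery. The latter two papers reach a corruption fraction of order $1/(\mu^2r)$. The power $r^{3/2}$ appears in sufficient conditions for gradient methods \citep{yi,tong}, but those papers do not show that it is necessary. \citet{tanner} give ill-posed inputs on which nonconvex methods diverge, whereas our instances are well posed. \citet{lyu} analyze the local convergence of $\ell_0$ alternating minimization for one matrix.

\smallskip\noindent
\textbf{Joint and individual feature extraction.} The least-squares formulation goes back to JIVE \citep{jive}, and AJIVE \citep{ajive} is a spectral alternative. \citet{perpca} introduced misalignment and proved a Frobenius-norm perturbation bound of order $\theta^{-1/2}$ for global minimizers. Our Lemma~\ref{lem:subspace} is a variant that needs only the operator norm of the noise and has no condition number. For Gaussian noise, \citet{yangma} and \citet{song} prove minimax lower bounds in terms of $\theta$, and \citet{yangma} and \citet{lilyu} prove lower bounds for particular spectral estimators. These results do not concern sparse adversarial noise.

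\smallskip\noindent
\textbf{Robust shared and unique feature extraction.} The closest work is \citet{tcmf}, from which we take the model, the conditions, and the algorithm. The remark after the formal version of their theorem gives the requirement $O(\theta/(\kappa^{20}\mu^4r^2))$. We know of no later improvement and of no lower bound for \TCMF. Our convergence proof keeps their induction over epochs, which follows \citet{altproj}, and uses the Schur complement that they call $\Lambda_6$. It replaces their series expansion by three linear inequalities.

\section{Identifiability Conditions}\label{sec:cond}

\begin{definition}\label{def:class}
A matrix is \emph{$\alpha$-sparse} if at most an $\alpha$ fraction of each row and of each column is nonzero. An $s$-dimensional subspace of $\mathbb R^n$ with projector $P$ is \emph{$\mu$-incoherent} if $\max_j\norm{Pe_j}\le\mu\sqrt{s/n}$. We call \eqref{eq:model} a \emph{$(\mu,\theta,\kappa,\alpha)$-instance} if the following hold.
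\begin{itemize}
\item \textbf{(Sparsity)} Every $S_i$ is $\alpha$-sparse.
\item \textbf{(Incoherence)} The row and column spaces of every $L_{i,g}$ and $L_{i,l}$ are $\mu$-incoherent.
\item \textbf{(Misalignment)} $\norm{\avg P_{i,l}}\le1-\theta$, where $\theta>0$.
\end{itemize}
\end{definition}

\citet{tcmf} also write the $L_{i,g}$ with common left singular vectors. Our guarantee does not need this property, and both of our examples have it.

As a benchmark, we record when recovery is possible at all. The column space of $L_i$ is $\mu$-incoherent. Its row space is $\kappa\mu$-incoherent, because $\norm{L_i^+L_ie_j}\le\norm{L_ie_j}\le\kappa\mu\sqrt{r/n_2}$. By \citet[Theorem 1]{altproj}, a rank-$r$ matrix with $\mu_0$-incoherent row and column spaces can be recovered to any precision from $\alpha$-sparse corruption if $\alpha\le1/(512\mu_0^2r)$. Hence $\alpha\le1/(512\kappa^2\mu^2r)$ suffices to recover each $L_i$ separately. The shared subspace is then $\bigcap_i\col L_i$ for every $\theta>0$. This order is optimal, because the global and local row spaces may be nearly parallel.

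\begin{proposition}\label{prop:id}
Let $r_1=r_2=d$, $\mu\ge2$, $\kappa\ge1$, and $\theta\le1/2$. For some $\alpha\le4/(\kappa^2\mu^2r)$, there are two $(\mu,\theta,\kappa,\alpha)$-instances with the same observations and different $L_i$.
\end{proposition}

\begin{proof}
Let $N=2$, $k=\lfloor\kappa^2\rfloor+1$, and $n=\lfloor\mu^2dk\rfloor\ge4dk$. Choose orthonormal $g,h_1,h_2\in\{\pm1/\sqrt{4k}\}^{4k}$ with positive first entries. Let $x=\mathbf 1_k/\sqrt k$, and let $x'$ be $x$ with its first entry negated. Put $L_{i,g}=I_d\otimes gx^T$ and $L_{i,l}=-I_d\otimes h_ix'^T$, padded with zeros to size $n\times n$. The squared nonzero singular values of $L_i$ are $2-2/k$ and $2/k$, with ratio $k-1\le\kappa^2$. After rescaling, all conditions hold.

Negating the first row of both matrices preserves the conditions and gives $L_1',L_2'$. The first row of $L_i$ has exactly one nonzero entry. So $L_i+0=L_i'+(L_i-L_i')$ are two valid decompositions with $\alpha=1/n\le4/(\kappa^2\mu^2r)$.
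\end{proof}

\section{Algorithm}\label{sec:alg}

Given inputs $A_1,\dots,A_N$, the joint and individual matrix factorization (\JIMF) subproblem is
\begin{equation}\label{eq:jimf}
\min\ \sum_{i=1}^N\norm{A_i-U_gV_{i,g}^T-U_{i,l}V_{i,l}^T}_F^2\quad\text{subject to}\quad U_g^TU_{i,l}=0\ \text{ for all } i,
\end{equation}
where $U_g$ has $r_1$ columns and each $U_{i,l}$ has $r_2$. For a global minimizer, we write $\hat L_{i,g}=U_gV_{i,g}^T$, $\hat L_{i,l}=U_{i,l}V_{i,l}^T$, and $\hat L_i=\hat L_{i,g}+\hat L_{i,l}$.

Let $\mathrm{Hard}_\lambda$ keep the entries of magnitude greater than $\lambda$ and set the others to zero. \TCMF{} starts from $\hat L_i^{(0)}=0$. In epoch $t=1,2,\dots$ it computes
\[
\hat S_i^{(t)}=\mathrm{Hard}_{\lambda_t}\big(M_i-\hat L_i^{(t-1)}\big),\qquad \{\hat L_i^{(t)}\}=\JIMF\big(\{M_i-\hat S_i^{(t)}\}\big).
\]
The solver is \emph{$\epsilon$-optimal} if $\max_i\norm{\hat L_i^{(t)}-\hat L_i}_\infty\le\epsilon$ for some global minimizer. It is \emph{exact} if $\epsilon=0$.

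We call a schedule \emph{admissible} if $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\lambda_1\ge\max_i\norm{L_i}_\infty$. The last condition ensures that the first epoch removes no clean entry. The schedule may depend on the data. The schedules of \citet{tcmf},
\begin{equation}\label{eq:schedule}
\lambda_1=\frac{\kappa\mu^2r}{\sqrt{n_1n_2}},\qquad\lambda_{t+1}=\rho\lambda_t+\epsilon,\qquad 0\le\epsilon\le(1-\rho)\lambda_1,
\end{equation}
are admissible for every $\rho\in(0,1)$.

\section{Convergence Analysis}\label{sec:conv}

\begin{theorem}[Convergence]\label{thm:upper}
Consider a $(\mu,\theta,\kappa,\alpha)$-instance, and suppose that
\[
2400\,\alpha\kappa^2\mu^2r\sqrt{r_1/\theta}\le\rho<1 .
\]
Run \TCMF{} with an $\epsilon$-optimal solver and the schedule \eqref{eq:schedule}, so that $\lambda_t\le\rho^{t-1}\lambda_1+\epsilon/(1-\rho)$. Then, for all $i$ and all $t\ge1$,
\[
\supp\hat S_i^{(t)}\subseteq\supp S_i,\qquad\norm{\hat S_i^{(t)}-S_i}_\infty\le2\lambda_t,\qquad\norm{\hat L_i^{(t)}-L_i}_\infty\le\lambda_{t+1}.
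\]
Moreover, every global minimizer in epoch $t$ satisfies $\norm{\hat L_{i,g}-L_{i,g}}_\infty+\norm{\hat L_{i,l}-L_{i,l}}_\infty\le\rho\lambda_t$.
\end{theorem}

This tolerance is smaller than the benchmark of Section~\ref{sec:cond} by a factor of order $\sqrt{r_1/\theta}$. Our main result shows that \TCMF{} does lose such a factor.

\begin{theorem}[Failure]\label{thm:lower}
Let $r_1=r_2=d\ge1$, and suppose that
\begin{equation}\label{eq:range}
\mu\ge15,\qquad0<\theta\le2^{-14},\qquad\kappa\ge2^{14}\Big(1+\frac{\log r}{\log(1/\theta)}\Big)^{3/2}.
\end{equation}
For every $N\ge\kappa^2/\theta$, there is a $(\mu,\theta,\kappa,\alpha)$-instance with $N$ sources and
\[
\alpha\le2^{16}\,\frac{\sqrt\theta}{\kappa\mu^2r^{3/2}}
\]
in which at least $\theta N/(2\kappa^2)$ sources $i$ have $S_i=0$ and the following property. For every admissible schedule and every exact solver,
\[
\norm{\hat L_i^{(t)}-L_i}\ge1\qquad\text{for all }t\ge0 .
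\]
\end{theorem}

An exact solver is $\epsilon$-optimal for every $\epsilon$, so Theorem~\ref{thm:lower} limits every guarantee of the form of Theorem~\ref{thm:upper}. We have not optimized the constants.

For $r_1=r_2$, let $\alpha^*$ be the supremum of those $\alpha$ for which some rule that picks an admissible schedule from the data makes exact \TCMF{} converge to $\{L_i\}$ on every $(\mu,\theta,\kappa,\alpha)$-instance.

\begin{corollary}\label{cor:main}
In the range \eqref{eq:range},
\[
\frac1{2400}\,\frac{\sqrt\theta}{\kappa^2\mu^2r^{3/2}}\ \le\ \alpha^*\ \le\ \min\Big\{2^{16}\frac{\sqrt\theta}{\kappa\mu^2r^{3/2}},\ \frac4{\kappa^2\mu^2r}\Big\}.
\]
\begin{enumerate}
\item[(a)] Fix $c>0$ and $\kappa\ge2^{14}(1+1/c)^{3/2}$. Then $\alpha^*=\Theta\big(\sqrt\theta/(\mu^2r^{3/2})\big)$, uniformly over $r$, $\mu\ge15$, and $\theta\le\min\{2^{-14},r^{-c}\}$.
\item[(b)] If $\alpha^*\ge c\,\theta^{e_1}\kappa^{-e_2}\mu^{-e_3}r^{-e_4}$ throughout \eqref{eq:range} for some $c>0$, then $e_1\ge\frac12$, $e_2\ge2$, $e_3\ge2$, and $e_4\ge\frac32$.
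\end{enumerate}
\end{corollary}

\begin{proof}
The display combines Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower}, and Proposition~\ref{prop:id}, and it implies (a). For the first three exponents in (b), let $\theta\to0$, $\kappa\to\infty$, or $\mu\to\infty$ with the other parameters fixed. For the fourth, let $r\to\infty$ with $\theta$ and $\mu$ fixed and $\kappa=\Theta(\log^{3/2}r)$.
\end{proof}

\subsection{Sensitivity of the Subproblem}

Theorem~\ref{thm:upper} rests on two lemmas about \eqref{eq:jimf} with inputs $A_i=L_i+E_i$, where the $L_i$ satisfy Definition~\ref{def:class}. For a global minimizer, let $U\in\mathbb R^{n_1\times r_1}$ have orthonormal columns with $\col U\supseteq\col U_g$, and put $\delta=\norm{UU^T-P_g}$.

\begin{lemma}[Subspace error]\label{lem:subspace}
If $\max_i\norm{E_i}\le\eta\le1/4$, then $\delta\le\norm{(I-P_g)U}_F\le3\eta\sqrt{r_1/\theta}$.
\end{lemma}

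\begin{lemma}[Entrywise error]\label{lem:entry}
Let every $E_i$ be $\alpha$-sparse. Put $\eta=\alpha\sqrt{n_1n_2}\max_i\norm{E_i}_\infty$ and $\xi=\kappa\eta\sqrt{r_1/\theta}$. If $\xi\le1/200$, then for every $i$,
\[
\norm{\hat L_{i,g}-L_{i,g}}_\infty+\norm{\hat L_{i,l}-L_{i,l}}_\infty\le1200\,\alpha\kappa^2\mu^2r\sqrt{r_1/\theta}\,\max_j\norm{E_j}_\infty .
\]
\end{lemma}

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

The example has four kinds of sources, and only one kind is corrupted. Let $g_1,\dots,g_d$ span the shared subspace.

\paragraph{Step 1: Small tilts.} A fraction of about $2\theta$ of the sources, the \emph{anchors}, guarantee misalignment. In the \emph{corrupted} sources, noise of norm $\eta$ asks each of $D\asymp d$ vectors $g_j$ to tilt by about $\eta/\sqrt\theta$ toward its own direction $h_j$. The anchors are too few to prevent this.

\paragraph{Step 2: Merging the tilts.} We place the $h_j$ at the leaves of a tree. Clean \emph{relay} sources make it expensive for $g_j$ to tilt toward a vertex on its path to the root without also tilting toward the parent of that vertex. All $D$ vectors therefore tilt toward the root direction. Their normalized sum tilts by about $\eta\sqrt{D/\theta}$.

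\paragraph{Step 3: Losing a component.} A \emph{victim} source has strong shared components and a weak local component $zz^T$. Once the tilt is a sufficiently large multiple of $1/\kappa$, the victim spends one local direction on correcting it and drops $zz^T$ entirely.

\paragraph{Step 4: Making the loss permanent.} The entries of $zz^T$ are the largest residuals in any source, so they are removed no later than the true corruptions. From then on, the corresponding columns are zero in both the input and the output of \JIMF. This ordering of the residuals can be arranged with $\eta\asymp\alpha\mu^2r$. Solving $\eta\sqrt{r/\theta}\asymp1/\kappa$ for $\alpha$ gives the stated fraction.

\section{Conclusion}

We have determined the optimal exponents of misalignment, condition number, incoherence, and rank in a guarantee for \TCMF. The trade-off between sparsity and misalignment is real for this algorithm, although identifiability requires no such trade-off. A method that avoids the loss must change the algorithm, for example by cleaning each source before coupling the sources.

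Two questions remain open. The bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of order $\kappa$. Also, our example does not cover condition numbers close to one, or the regime in which $\theta$ and $\kappa$ both stay fixed as $r$ grows.

\appendix

\section{Properties of the Subproblem}

A family $\{X_i\}$ can be written as in \eqref{eq:jimf} exactly when there is a subspace of dimension at most $r_1$ modulo which every $\col X_i$ has dimension at most $r_2$. We call such a family \emph{feasible}. Multiplying all $X_i$ on the left by one matrix preserves feasibility. The \emph{excess} of source $i$ is
\[
\exc_i=\norm{A_i-X_i}_F^2-\sum_{j>r}\sigma_j(A_i)^2\ \ge0,
\]
and \eqref{eq:jimf} minimizes the total excess.

\begin{lemma}\label{lem:structure}
For any inputs $A_i=L_i+E_i$, every global minimizer has the following properties.
\begin{enumerate}
\item[(a)] $\hat L_i=UU^TA_i+T_i$, where $T_i$ is a rank-$r_2$ truncated SVD of $U^\perp A_i$. Hence $\hat L_i=\hat P_iA_i$ for a rank-$r$ projector $\hat P_i=UU^T+U_iU_i^T$, where $U_i$ holds leading left singular vectors of $U^\perp A_i$.
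\item[(b)] Sources with equal inputs have equal excess.
\item[(c)] The residual $R_i=A_i-\hat L_i$ satisfies $\norm{R_i}\le\kappa\delta+\norm{E_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $U^\perp\hat L_i$ has rank at most $r_2$, and
\[
\norm{A_i-\hat L_i}_F^2=\norm{UU^T(A_i-\hat L_i)}_F^2+\norm{U^\perp A_i-U^\perp\hat L_i}_F^2 .
\]
With $U$ fixed, the two terms can be minimized separately for each source. This gives (a) and (b). Since $U^\perp L_{i,l}$ has rank at most $r_2$, we have $\norm{R_i}=\sigma_{r_2+1}(U^\perp A_i)\le\norm{U^\perp(L_{i,g}+E_i)}$. This gives (c), as $\norm{U^\perp P_g}=\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
The best fit that uses the true shared subspace has cost $\sum_{j>r_2}\sigma_j((I-P_g)A_i)^2$ in source $i$. Each of these singular values is at most $\eta$, because $(I-P_g)L_i$ has rank $r_2$. Each is also at most $\sigma_j(A_i)$. We use the first bound for $r_2<j\le r$ and the second for $j>r$, and find that this fit has excess at most $r_1\eta^2$. The minimizer therefore has average excess at most $r_1\eta^2$.

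Let $\tilde P_i$ project onto the leading $r$ left singular vectors of $A_i$. We have $\sigma_r(A_i)^2-\sigma_{r+1}(A_i)^2\ge(1-\eta)^2-\eta^2\ge1/2$, so Lemma~\ref{lem:curv} gives $\avg\norm{(I-\tilde P_i)U}_F^2\le2r_1\eta^2$. In addition,
\begin{equation}\label{eq:wedin}
\norm{P_i-\tilde P_i}=\norm{(I-P_i)\tilde P_i}\le\frac{\norm{(I-P_i)A_i}}{\sigma_r(A_i)}\le\frac{4\eta}3 .
\end{equation}
Misalignment is equivalent to $\avg(I-P_i)\succeq\theta(I-P_g)$. Hence
\[
\sqrt\theta\,\norm{(I-P_g)U}_F\le\Big(\avg\norm{(I-P_i)U}_F^2\Big)^{1/2}\le\big(\sqrt2+\tfrac43\big)\sqrt{r_1}\,\eta .
\]
Finally, $\delta=\norm{(I-P_g)U}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Let $\beta_1=\mu\sqrt{r/n_1}$ and $\beta_2=\mu\sqrt{r/n_2}$. For a matrix or vector $X$ with $n_j$ rows, define the norm
\[
\cn X=\max\big\{\norm X,\ \beta_j^{-1}\max_a\norm{e_a^TX}\big\}.
\]
We use its elementary properties, listed in Lemma~\ref{lem:calc}, without further comment.

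\begin{proof}[Proof of Lemma~\ref{lem:entry}]
We have $\norm{E_i}\le\eta\le\kappa\eta\le\xi$. Lemmas~\ref{lem:subspace} and~\ref{lem:structure} give
\[
\kappa\delta\le3\xi,\qquad\norm{R_i}\le4\xi,\qquad\sigma_r(\hat L_i)\ge1-5\xi\ge1/2 .
\]
In particular $U_g$ has full column rank, so $\hat L_{i,g}=UU^TA_i$ and $\hat L_{i,l}=T_i$. Write $T_i=U_i\Sigma_iV_i^T$ for the SVD. Then $\norm{\Sigma_i^{-1}}\le2$, because $\sigma_{r_2}(U^\perp A_i)\ge\sigma_r(A_i)$. Define
\[
\Psi=UU^T-P_g,\qquad J_i=\hat L_{i,g}-L_{i,g}=UU^TE_i+\Psi L_i,\qquad Z_i=E_i-J_i .
\]
Then $U^\perp A_i=L_{i,l}+Z_i$ and $\norm{Z_i}\le5\xi$. We bound the three finite quantities
\[
\gamma=\cn\Psi,\qquad u=\max_i\cn{U_i},\qquad v=\max_i\cn{V_i}
\]
in terms of $\omega=1+\gamma+v$. Note that $\cn U\le1+\gamma$.

\medskip\noindent\underline{\textit{Local factors.}} We have $\cn{J_i}\le(1+\gamma)\eta+\kappa\gamma$ and $\cn{J_i^T}\le(1+\gamma)\eta+\kappa\delta$. Therefore
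\begin{equation}\label{eq:Z}
\cn{Z_iV_i}\le\eta\omega+\kappa\gamma,\qquad\cn{Z_i^TU_i}\le\eta u+4\xi\omega .
\end{equation}
Let $W_i$ project onto the row space of $L_{i,l}$. The singular vector equations give
\[
(I-P_{i,l})U_i=(I-P_{i,l})Z_iV_i\Sigma_i^{-1},\qquad(I-W_i)V_i=(I-W_i)Z_i^TU_i\Sigma_i^{-1}.
\]
The first yields $u\le1+4(\eta\omega+\kappa\gamma)\le9\kappa\omega$. Substituting this into \eqref{eq:Z} and using the second, we get
\begin{equation}\label{eq:v}
\cn{Z_i^TU_i}\le13\xi\omega,\qquad v\le1+52\xi\omega .
\end{equation}

\noindent\underline{\textit{Global factor.}} We have $R_i=U^\perp A_iV_i^\perp$. For every $U'$ with $r_1$ orthonormal columns, the family $A_i-U'^\perp A_iV_i^\perp$ is feasible. Thus $U$ maximizes $\tr(U^T\Gamma U)$, where $\Gamma=\avg A_iV_i^\perp A_i^T$, and it spans an invariant subspace of $\Gamma$. With $Y_i=V_i^\perp A_i^TU$, this reads
\[
\avg A_iY_i=U\Lambda,\qquad\Lambda=\avg Y_i^TY_i .
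\]
The matrix $UY_i^T=\hat L_iV_i^\perp$ differs from $\hat L_i$ by a matrix of rank at most $r_2$. So $\sigma_{r_1}(Y_i)\ge\sigma_r(\hat L_i)\ge1/2$ and $\norm{\Lambda^{-1}}\le4$. We obtain
\begin{equation}\label{eq:U}
(I-P_g)U=\avg P_{i,l}\,(L_{i,l}V_i^\perp)\,Y_i\Lambda^{-1}+\avg(I-P_g)E_iY_i\Lambda^{-1}.
\end{equation}
Here $\norm{L_{i,l}V_i^\perp}=\norm{R_i-Z_iV_i^\perp}\le9\xi$. For a unit vector $x$, the Cauchy--Schwarz inequality gives
\[
\avg\norm{Y_i\Lambda^{-1}x}\le(x^T\Lambda^{-1}x)^{1/2}\le2 .
\]
So the first average in \eqref{eq:U} has $\circ$-norm at most $18\xi$. Next, $\cn{Y_i}\le\cn{A_i^TU}+v\norm{A_i}\le2\kappa\omega$, so the second average has $\circ$-norm at most $16\xi\omega$. Since $\Psi=(I-P_g)UU^T-P_gU^\perp$,
\begin{equation}\label{eq:gamma}
\gamma\le18\xi+16\xi\omega+\delta\le37\xi\omega .
\end{equation}
Together, \eqref{eq:v} and \eqref{eq:gamma} give $\omega\le2+89\xi\omega$, so $\omega\le4$. It follows that
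\[
\gamma\le148\xi\le1,\qquad v\le3,\qquad\cn{Z_iV_i}\le152\kappa\xi,\qquad\cn{Z_i^TU_i}\le52\xi .
\]

\noindent\underline{\textit{Entries.}} For the global component, $\norm{J_i}_\infty\le\beta_1\beta_2\big(\eta(1+\gamma)^2+\kappa\gamma\big)\le152\beta_1\beta_2\kappa\xi$. For the local component, we use $T_i-L_{i,l}=Z_i-R_i$ to write
\[
T_i-L_{i,l}=P_{i,l}(Z_i-R_i)W_i+(I-P_{i,l})Z_iV_iV_i^T+P_{i,l}U_iU_i^TZ_i(I-W_i).
\]
The entries of these three terms are at most $\beta_1\beta_2$ times $9\xi$, $912\kappa\xi$, and $104\xi$, respectively. The total error is at most $1200\beta_1\beta_2\kappa\xi$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We argue by induction. Suppose that $\norm{\hat L_i^{(t-1)}-L_i}_\infty\le\lambda_t$ for all $i$. This holds for $t=1$, since $\norm{L_i}_\infty\le\beta_1\beta_2\cn{P_i}\cn{L_i^T}\le\lambda_1$.

Then no entry outside $\supp S_i$ exceeds the threshold. So $E_i=S_i-\hat S_i^{(t)}$ is $\alpha$-sparse. Thresholding changes each entry by at most $\lambda_t$, so $\norm{E_i}_\infty\le2\lambda_t\le2\lambda_1$. Consequently $\xi\le2\alpha\kappa^2\mu^2r\sqrt{r_1/\theta}\le1/200$, and Lemma~\ref{lem:entry} bounds the sum of the two component errors by $\rho\lambda_t$. Adding the solver error $\epsilon$ completes the induction.
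\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The Instance}

\paragraph{The tree.} Let $D$ be the largest power of two with $2D-1\le d$, so that $D>d/4$. Let $b$ be the largest power of two with $b\le1/(32\theta)$, so that $b\ge\theta^{-1/2}$. Put $m=\lceil\log D/\log b\rceil$.

Take a rooted tree with levels $p=0,\dots,m$, in which level $p$ has $\min\{b^p,D\}$ vertices and every vertex at level $p-1$ has the same number $b_p$ of children. Each $b_p$ is a power of two in $[2,b]$. The tree has $D$ leaves and at most $2D-1$ vertices, which we label by distinct elements of $[d]$. Write $o$ for the root and $j_p$ for the level-$p$ ancestor of a leaf $j$. If $m=0$, the root is the only leaf.

\paragraph{Scales.} Define
\[
a=\frac8\kappa,\qquad a_0=a_m=\frac a{\sqrt D},\qquad a_p=\frac a{\sqrt{mD}}\ \ (0<p<m),\qquad\tau=128\sqrt\theta,\qquad\eta=\tau a_m .
\]
Since $m\le2(1+\log r/\log(1/\theta))$, the conditions \eqref{eq:range} give
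\begin{equation}\label{eq:small}
\tau\le1,\qquad\eta\le a\le2^{-11},\qquad m^{3/2}a\le1/700 .
\end{equation}
Let $k=\lfloor1/(4\eta)\rfloor\ge1/(5\eta)$, $K=70k$, and $n_1=n_2=n=\lfloor\mu^2dk\rfloor\ge225dk$.

\paragraph{Vectors.} Choose $3d$ blocks of size $K$ and one block of size $k$ in $[n]$, all disjoint. Let $g_v,h_v,f_v$, for $v\in[d]$, be the normalized indicator vectors of the large blocks. Let $z$ be the normalized indicator vector of the small block. Let $G,H,F$ be the spans of the $g_v$, the $h_v$, and the $f_v$, and let $\Pi$ project onto $G\oplus H\oplus F$. The shared subspace is $G$.

Let $S$ be the matrix that equals $\eta I_K$ on the rows of the block of $f_j$ and the columns of the block of $g_j$, for every leaf $j$, and is zero elsewhere. Then
\[
\norm S=\eta,\qquad\Pi S=S\Pi=\eta\sum_{j\text{ leaf}}f_jg_j^T .
\]
The matrix $S^\perp=(I-\Pi)S$ has operator norm and entries at most $\eta$ in magnitude.

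\paragraph{Sources.} Let $N_0=\lceil\theta N\rceil$, so that $\kappa^2\le N_0\le2\theta N$. Unless stated otherwise, $L_i=P_g+P_{i,l}$ and $S_i=0$.
\begin{enumerate}
\item \emph{Anchors.} There are $N_0$ sources with local space $H$ and $N_0$ with local space $F$.

\item \emph{Relays.} For $1\le p\le m$, let $\mathcal S_p\subset\{\pm1\}^{b_p}$ consist of the rows of a Hadamard matrix of order $b_p$ and their negatives. Each type $(p,s)$ with $s\in\mathcal S_p$ has $\lfloor N_0/m\rfloor\ge N_0/(2m)$ copies. For a vertex $v$ at level $p$, let $s_v$ be the coordinate of $s$ given by the position of $v$ among its siblings. For each vertex $u$ at level $p-1$, put
\[
q_u=\frac1{\nu_p}\Big(\frac{h_u}{a_{p-1}}-\sum_{v\text{ child of }u}\frac{s_vh_v}{a_p}\Big),\qquad\nu_p^2=\frac1{a_{p-1}^2}+\frac{b_p}{a_p^2}.
\]
These vectors are orthonormal. The local space is their orthogonal complement in $H$, together with the $f_u$ for $u$ at level $p-1$. The signal is
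\[
L_i=P_g+(\kappa-1)P^++P_{i,l},\qquad P^+=\sum_{j\text{ leaf}:\ s_{j_p}=1}g_jg_j^T .
\]

\item \emph{Victims.} There are $\lfloor N_0/\kappa^2\rfloor\ge\theta N/(2\kappa^2)$ sources with
\[
L_i=\kappa P_g+\kappa\sum_{v=2}^df_vf_v^T+zz^T .
\]

\item \emph{Corrupted sources.} The first three kinds use at most $(2b+3)N_0\le N/5$ sources. Split the rest as evenly as possible into two types, $+$ and $-$, so that each type has at least $N/4$ copies. The local space of type $\pm$ is spanned by $h_j\mp\tau f_j$ for the leaves $j$ and by $h_v$ for all other $v\in[d]$. Its noise is $S_i=\pm S$.
\end{enumerate}

\paragraph{The conditions hold.} Every $L_i$ is symmetric, has rank $2d$, and has the $g_v$ among its eigenvectors. Its nonzero eigenvalues lie in $[1,\kappa]$. Any subspace of $G\oplus H\oplus F\oplus\spn z$ has a projector with diagonal entries at most $1/k\le\mu^2d/n$, which gives incoherence. Since $P_H+P_F\preceq I$, the anchors give
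\[
\avg(I-P_{i,l})\succeq\theta(2I-P_H-P_F)\succeq\theta I ,
\]
which is misalignment. Each row and column of $S$ has at most one nonzero entry. As $\eta\le2^{11}\sqrt\theta/(\kappa\sqrt d)$, we may take
\[
\alpha=\frac1n\le\frac{10\eta}{\mu^2d}\le2^{16}\frac{\sqrt\theta}{\kappa\mu^2r^{3/2}} .
\]
Each source also meets the condition of \citet{altproj} quoted in Section~\ref{sec:cond}, with $\mu_0^2r=n/k$, because $k\ge512$. Thus robust PCA recovers every $L_i$ separately.

\subsection{Global Minimizers on the Raw Data}

Fix any global minimizer of \eqref{eq:jimf} with inputs $A_i=M_i$, and use the notation of Lemma~\ref{lem:structure}. Write $Q_i=I-P_i$ and $\Pi^\perp=I-\Pi$. Every $A_i$ commutes with $\Pi$.

For a corrupted source, $A_i=B_i\pm S^\perp$, where $B_i=\Pi A_i$. The column space of $B_i$ is spanned by the local space, the vectors $g_j\pm\eta f_j$ for the leaves $j$, and the remaining $g_v$. So $B_i$ has rank $r$, and $\sigma_r(B_i)\ge1-\eta$. It is therefore the best rank-$r$ approximation of $A_i$, and
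\begin{equation}\label{eq:gap}
\sigma_r(A_i)^2-\sigma_{r+1}(A_i)^2\ge1/2 .
\end{equation}

\begin{lemma}\label{lem:budget}
The total excess is at most $16N_0a^2$, and $\delta\le4a$.
\end{lemma}

\begin{proof}
Let $\Delta^\sharp=\sum_{j\text{ leaf}}\sum_{p=0}^ma_ph_{j_p}g_j^T$, so that $\norm{\Delta^\sharp}_F^2=D\sum_pa_p^2\le3a^2$. We exhibit a feasible family with shared subspace $G^\sharp=\col(P_g+\Delta^\sharp)$.

For a corrupted source, take $X_i=B_i$, which has excess zero. Its column space contains $G^\sharp$, because it contains $h_v$ for every internal vertex $v$ and
\[
g_j+a_mh_j=(g_j\pm\eta f_j)+a_m(h_j\mp\tau f_j).
\]
For any other source, take
\[
X_i=L_i+Q_i\Delta^\sharp L_i=(P_g+\Delta^\sharp)L_i+P_{i,l}(L_i-\Delta^\sharp L_i),
\]
which has excess $\norm{Q_i\Delta^\sharp L_i}_F^2$. The anchors with local space $H$ contribute zero. The other anchors contribute at most $3N_0a^2$ in total, and so do the victims.

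For a relay of type $(p,s)$ and a leaf $j$, we have $\norm{Q_i\Delta^\sharp g_j}=(1-s_{j_p})/\nu_p$. This vanishes whenever $g_j$ has weight $\kappa$. Exactly $b_p$ patterns $s$ have $s_{j_p}=-1$. Summing over leaves and types gives
\[
\sum_{p=1}^m\frac{4Db_p}{\nu_p^2}\le4D\sum_{p=1}^ma_p^2\le8a^2 .
\]
So the relays contribute at most $8N_0a^2$, and the first claim follows.

By Lemma~\ref{lem:curv}, an anchor has $\exc_i\ge\norm{Q_iU}_F^2$. The matrices $Q_i$ of the two anchor types sum to at least $I-P_g$. Hence $N_0\norm{(I-P_g)U}_F^2\le16N_0a^2$.
\end{proof}

Since $\delta<1$, we can write $\col U=\col(P_g+\Delta)$, where $\Delta=(I-P_g)\Delta P_g$ and $\norm\Delta=\delta/\sqrt{1-\delta^2}\le5a$. Copies of one type have equal excess, so Lemma~\ref{lem:budget} also gives
\begin{equation}\label{eq:types}
\exc_++\exc_-\le128\theta a^2,\qquad\sum_{(p,s)}\exc_{(p,s)}\le32ma^2\le\tfrac12 .
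\end{equation}

\begin{lemma}[The tilts merge]\label{lem:tilt}
$\norm{\Delta^Th_o}\ge a/2$.
\end{lemma}

\begin{proof}
For a leaf $j$ and a vertex $v$ at level $p$, put $\phi_{v,j}=h_v^T\Delta g_j/a_p$. Let $\bar\phi_p=D^{-1}\sum_j\phi_{j_p,j}$. We show that $\bar\phi_m$ is close to $1$ and that $\bar\phi_0$ is close to $\bar\phi_m$.

\medskip\noindent\underline{\textit{The leaves.}} For a corrupted source of type $\pm$, the vector $w_j=\pm f_j+\tau h_j-\eta g_j$ is orthogonal to $\col B_i$, and $\norm{w_j}^2\le3$. It satisfies
\[
w_j^T(P_g+\Delta)g_j=\pm f_j^T\Delta g_j+\eta(\phi_{j,j}-1).
\]
Let $\tilde P_i$ project onto $\col B_i$. Using $\norm{P_g+\Delta}^2\le2$, then \eqref{eq:gap} and Lemma~\ref{lem:curv}, we get
\[
\sum_j\big(w_j^T(P_g+\Delta)g_j\big)^2\le3\norm{(I-\tilde P_i)(P_g+\Delta)}_F^2\le6\norm{(I-\tilde P_i)U}_F^2\le12\exc_\pm .
\]
When we add the two signs, the cross terms cancel. By \eqref{eq:types}, $2\eta^2\sum_j(\phi_{j,j}-1)^2\le1536\,\theta a^2$. Since $\eta^2D=2^{14}\theta a^2$, we conclude that $|\bar\phi_m-1|\le1/4$.

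\medskip\noindent\underline{\textit{From the leaves to the root.}} Suppose that $m\ge1$, and consider a relay of type $(p,s)$. The columns of
\[
(P_g+\Delta)P^+=L_i\big(\kappa^{-1}P^++P_{i,l}\Delta P^+\big)+Q_i\Delta P^+
\]
lie in $\col U$, so $I-\hat P_i$ annihilates them. As $\exc_i=\norm{(I-\hat P_i)L_i}_F^2$ and $\kappa^{-1}+\norm\Delta\le6a$, this gives
\[
\norm{(I-\hat P_i)Q_i\Delta P^+}_F^2\le36a^2\exc_i .
\]
The projectors $\hat P_i$ and $P_i$ have equal rank, so $\norm{\hat P_iQ_i}^2=\norm{(I-\hat P_i)P_i}^2\le\exc_i\le1/2$. Therefore $\norm{Q_i\Delta P^+}_F^2\le72a^2\exc_i$. Each $q_u$ is a unit vector in the range of $Q_i$. Summing over types and using \eqref{eq:types}, we obtain
\begin{equation}\label{eq:relay}
\sum_{j\text{ leaf}}\ \sum_{p=1}^m\ \sum_{s\in\mathcal S_p:\ s_{j_p}=1}\big(q_{j_{p-1}}^T\Delta g_j\big)^2\le2304\,ma^4 .
\end{equation}

Fix $j$ and $p$. By definition,
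\[
\nu_p\,q_{j_{p-1}}^T\Delta g_j=\phi_{j_{p-1},j}-\sum_{v\text{ child of }j_{p-1}}s_v\phi_{v,j}.
\]
The columns of a Hadamard matrix are orthogonal. Hence, over the $b_p$ patterns with $s_{j_p}=1$, every other coordinate of $s$ has mean zero, and the right side has mean $\phi_{j_{p-1},j}-\phi_{j_p,j}$. Also $b_p/\nu_p^2\ge a^2/(2mD)$. By Jensen's inequality and Cauchy--Schwarz, the left side of \eqref{eq:relay} is at least
\[
\frac{a^2}{2mD}\sum_j\sum_{p=1}^m(\phi_{j_{p-1},j}-\phi_{j_p,j})^2\ge\frac{a^2}{2m^2}(\bar\phi_0-\bar\phi_m)^2 .
\]
So $|\bar\phi_0-\bar\phi_m|\le68m^{3/2}a\le1/4$ by \eqref{eq:small}. This is trivially true when $m=0$.

Thus $\bar\phi_0\ge1/2$. The unit vector $\bar g=D^{-1/2}\sum_jg_j$ then satisfies $h_o^T\Delta\bar g=a\bar\phi_0\ge a/2$.
\end{proof}

\begin{lemma}\label{lem:victim}
Every victim satisfies $\sigma_d(U^\perp A_i)\ge3$.
\end{lemma}

\begin{proof}
Let $y=ch_o+f$ with $c\in\mathbb R$ and $f\in\spn\{f_2,\dots,f_d\}$, and put $x=y-\Delta^Ty$. These vectors $x$ form a $d$-dimensional subspace orthogonal to $\col U$. We have
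\[
\norm x^2\le(1+25a^2)\norm y^2,\qquad\norm{A_i^Tx}^2=\kappa^2\big(\norm{\Delta^Ty}^2+\norm f^2\big).
\]
Lemma~\ref{lem:tilt} gives $|c|a/2\le\norm{\Delta^Ty}+5a\norm f$. Therefore
\[
\frac a2\norm y\le\norm{\Delta^Ty}+6a\norm f\le\frac{\sqrt{1+36a^2}}\kappa\norm{A_i^Tx}.
\]
Since $\kappa a=8$, it follows that $\norm{A_i^Tx}\ge4\norm x/(1+36a^2)\ge3\norm x$.
\end{proof}

A victim thus has $d$ local directions that are all stronger than $zz^T$. The next lemma shows that it drops $zz^T$ exactly.

\begin{lemma}\label{lem:drop}
For every source, $\hat L_i=\Pi\hat L_i\Pi$ and $\norm{M_i-\hat L_i}_\infty\le1/k$.
\end{lemma}

\begin{proof}
Replace every $\hat L_i$ by $\Pi\hat L_i$, which keeps the family feasible. The cost of source $i$ changes by
\[
c_i=2\tr(\hat P_iA_iA_i^T\Pi^\perp)-\norm{\Pi^\perp\hat L_i}_F^2 ,
\]
and optimality requires $\sum_ic_i\ge0$. For anchors and relays, $\Pi^\perp A_i=0$, so $c_i=-\norm{\Pi^\perp\hat L_i}_F^2$.

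For a corrupted source, $A_iA_i^T\Pi^\perp=S^\perp(S^\perp)^T\preceq\eta^2\Pi^\perp$. Lemma~\ref{lem:curv} and \eqref{eq:types} give $\sigma_r(\hat L_i)^2\ge1/2$, and hence $\hat L_i\hat L_i^T\succeq\hat P_i/2$. Thus
\[
c_i\le\big(2\eta^2-\tfrac12\big)\norm{\Pi^\perp\hat P_i}_F^2\le-\tfrac18\norm{\Pi^\perp\hat P_i}_F^2-\tfrac18\norm{U^Tz}^2 .
\]

For a victim, $A_iA_i^T\Pi^\perp=zz^T$, so the trace equals $\norm{U^Tz}^2+\norm{U_i^Tz}^2$. By Lemma~\ref{lem:victim}, all $d$ singular values of $U_i^TA_i$ are at least $3$. From $z^T\hat L_i=z^TUU^TA_i+z^TU_iU_i^TA_i$, we get $3\norm{U_i^Tz}\le\norm{z^T\hat L_i}+\kappa\norm{U^Tz}$. Thus
\[
c_i\le\big(2+\tfrac49\kappa^2\big)\norm{U^Tz}^2+\tfrac49\norm{z^T\hat L_i}^2-\norm{\Pi^\perp\hat L_i}_F^2\le\kappa^2\norm{U^Tz}^2-\tfrac12\norm{\Pi^\perp\hat L_i}_F^2 .
\]

In the sum of these bounds, the coefficient of $\norm{U^Tz}^2$ is at most $N_0-N/16<0$. Every term must therefore vanish, and $\Pi^\perp\hat L_i=0$ for all $i$. Let $P$ project onto $\col\hat L_i$. Then $\hat L_i=PA_i=P\Pi A_i=PA_i\Pi$, which proves the first claim.

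It follows that $R_i=\Pi R_i\Pi+\Pi^\perp A_i$. By Lemmas~\ref{lem:structure} and~\ref{lem:budget}, $\norm{R_i}\le4\kappa a+\eta\le33$. The entries of $\Pi R_i\Pi$ are therefore at most $33/K<1/(2k)$, and they vanish on the rows and columns of the small block. The matrix $\Pi^\perp A_i$ is zero for anchors and relays. For corrupted sources it is $\pm S^\perp$, with entries at most $1/(4k)$. For victims it is $zz^T$, whose nonzero entries equal $1/k$ and lie in the small block. This proves the second claim.
\end{proof}

\subsection{The Trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A victim has $\norm{L_i}_\infty\ge1/k$, and a corrupted source has $\norm{M_i}_\infty\le1/K+\eta\le1/k$. An admissible schedule therefore has $\lambda_1\ge\max_i\norm{M_i}_\infty\ge1/k$, and $\hat S_i^{(1)}=0$ for all $i$.

As long as $\lambda_t\ge1/k$, induction and Lemma~\ref{lem:drop} show that $\hat S_i^{(t)}=0$ for all $i$. In each of these epochs, the output is a global minimizer on the raw data. By Lemma~\ref{lem:drop}, its columns in the small block are zero.

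Once $\lambda_t<1/k$, the same is true in all later epochs. Consider such an epoch and a victim $i$, and suppose that the columns of $\hat L_i^{(t-1)}$ in the small block are zero. In these columns, $M_i-\hat L_i^{(t-1)}$ equals $zz^T$, and all its nonzero entries exceed $\lambda_t$. So these columns of the input $M_i-\hat S_i^{(t)}$ are zero. By Lemma~\ref{lem:structure}(a), they are also zero in $\hat L_i^{(t)}$.

By induction, $\hat L_i^{(t)}z=0$ for every victim and every $t$. Since $L_iz=z$, the error has operator norm at least $1$.
\end{proof}

\begin{remark}\label{rem:ajive}
In this instance $\max_i\norm{S_i}=\eta$, and Lemma~\ref{lem:tilt} gives $\delta\ge a/3\ge\eta\sqrt{r_1/\theta}/768$. So Lemma~\ref{lem:subspace} is sharp up to a constant even in operator norm.

The factor $\sqrt{r_1}$ does not arise for AJIVE, which takes the bottom $r_1$ eigenvectors of $\avg(I-\tilde P_i)$. Under the hypothesis of Lemma~\ref{lem:subspace}, the bound \eqref{eq:wedin} and the Courant--Fischer theorem show that the corresponding eigenvalues are at most $(4\eta/3)^2$. Every unit vector $x$ in their span then satisfies $\theta\norm{(I-P_g)x}^2\le\avg\norm{(I-P_i)x}^2\le(8\eta/3)^2$.
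\end{remark}

\section{Auxiliary Lemmas}

The first inequality below is the standard curvature bound for principal subspaces; see \citet{vulei}.

\begin{lemma}\label{lem:curv}
Let $\hat P$ be a rank-$r$ projector, and let $\tilde P$ project onto $r$ leading left singular vectors of $A$. Then $e=\norm{(I-\hat P)A}_F^2-\sum_{j>r}\sigma_j(A)^2$ satisfies
\[
e\ge\big(\sigma_r(A)^2-\sigma_{r+1}(A)^2\big)\norm{(I-\tilde P)\hat P}_F^2,\qquad e\ge\sigma_r(A)^2-\sigma_r(\hat PA)^2 .
\]
\end{lemma}

\begin{proof}
Let $\{u_j\}$ be a full basis of left singular vectors of $A$, and let $p_j=\norm{\hat Pu_j}^2\in[0,1]$. Then
\[
e=\sum_{j\le r}\sigma_j(A)^2(1-p_j)-\sum_{j>r}\sigma_j(A)^2p_j,\qquad\sum_{j\le r}(1-p_j)=\sum_{j>r}p_j=\norm{(I-\tilde P)\hat P}_F^2 .
\]
This gives the first inequality. For the second, $e=\sum_{j\le r}\big(\sigma_j(A)^2-\sigma_j(\hat PA)^2\big)$, and every summand is nonnegative.
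\end{proof}

\begin{lemma}\label{lem:calc}
The following hold for matrices of compatible sizes.
\begin{enumerate}
\item[(a)] $\cn X=\max_{\norm x=1}\cn{Xx}$ and $\cn{XZ}\le\cn X\norm Z$. If $X$ has $n_1$ rows and $Y$ has $n_2$ rows, then $\norm{XZY^T}_\infty\le\beta_1\beta_2\cn X\norm Z\cn Y$.
\item[(b)] Let $P$ be $P_g$, $P_{i,l}$, $P_i$, or the row-space projector of $L_{i,l}$. Then $\cn P\le1$ and $\cn{(I-P)X}\le2\cn X$. Also, $\cn{L_i^T}\le\kappa$.
\item[(c)] If $E$ is $\alpha$-sparse and $\alpha\sqrt{n_1n_2}\norm E_\infty\le\eta$, then $\norm E\le\eta$, $\cn{EY}\le\eta\cn Y$, and $\cn{E^TX}\le\eta\cn X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and Cauchy--Schwarz. The bounds on $P$ in (b) follow from incoherence and the triangle inequality. For the last claim in (b),
\[
\norm{L_ie_j}^2=\norm{L_{i,g}e_j}^2+\norm{L_{i,l}e_j}^2\le\kappa^2\mu^2(r_1+r_2)/n_2 .
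\]
In (c), the absolute row sums of $E$ are at most $\alpha n_2\norm E_\infty\le\eta\beta_1/\beta_2$, and the absolute column sums are at most $\eta\beta_2/\beta_1$. The Schur test gives $\norm E\le\eta$. The triangle inequality then bounds the rows of $EY$ and $E^TX$.
\end{proof}

\end{document}
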